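\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Globally identifiable reparametrizations that remain compartmental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every linear compartmental model can be replaced by a linear model with the same input-output equations and globally identifiable coefficients. The known general constructions produce negative rates, so the new model no longer describes a flow of material. We ask whether this loss can be avoided. Suppose that the model is strongly connected, has an input and an output, and has rates lying between given positive bounds. We prove that it has a globally identifiable reparametrization that is again compartmental, with outputs that are nonnegative combinations of compartments. The new rates are rational functions of the coefficients of the input-output equations. If the model has $n$ compartments, then $n^5$ new ones suffice, however far apart the bounds are. Neither the bounds nor strong connectivity can be dropped. For inductively strongly connected models with a leak and with input and output in the first compartment, one reparametrization of this kind covers all positive rates if and only if the graph is a bidirected tree. For an explicit model with seven compartments, no finite list of them covers all positive rates.
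\end{abstract}

\section{Introduction}

A linear compartmental model
\begin{equation}\label{eq:model}
x'=A(a)x+Bu,\qquad y=Cx
\end{equation}
describes material that moves between compartments at unknown rates $a$. A function of the rates is globally identifiable if the input $u$ and the output $y$ determine it uniquely. The rates themselves often fail to have this property, and one then rewrites the model in terms of functions that have it.

Meshkat, Ovchinnikov, and Scanlon proved that this can be done for every linear model \cite[Theorem~2]{MOS}. Their explicit formulas use companion matrices, which have negative off-diagonal entries. Thus the new states are not amounts of material, and the new coefficients are not rates. Other methods keep the structure of the model, by scaling the states \cite{MS,BD} or by specializing the parameters \cite{OPPS}, but guarantee only local identifiability. The algorithm of \cite{FOS} aims at global identifiability and imposes no sign conditions. See \cite{survey} for a survey.

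In this paper, we ask whether global identifiability and the compartmental interpretation can be had together. We allow more compartments and weighted inputs and outputs. The results are as follows.
\begin{itemize}
\item The answer is yes for every strongly connected model with an input and an output, on every box $1/\kappa\leqslant a_{ij}\leqslant\kappa$ of rates. The number of new compartments is polynomial in the old number and independent of $\kappa$ (Theorem~\ref{thm:main}). There is also an explicit formula whose size depends on $\kappa$ (Theorem~\ref{thm:formula}).
\item The bounds are needed. Among inductively strongly connected models with a leak and with input and output in compartment~1, exactly the bidirected trees have such a reparametrization for all positive rates (Theorem~\ref{thm:trees}). For one such model, finitely many case distinctions do not help either (Theorem~\ref{thm:list}).
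\item Strong connectivity is needed. A four-compartment absorption model has no such reparametrization on the box with $\kappa=4$ (Theorem~\ref{thm:oral}).
\end{itemize}
The negative results allow any number of new compartments.

The closest earlier work concerns positive realization of one transfer function with numerical coefficients. Ohta, Maeda, and Kodama \cite{OMK} reduced that problem to finding an invariant polyhedral cone, and we use their viewpoint throughout. Existence criteria are given in \cite{Soittola,OC,ADFB}. Structured representations of phase-type distributions are given in \cite{Cumani,MC} and, recently, \cite{FC}. In our setting, each single transfer function already has a positive realization, namely~\eqref{eq:model}. The difficulty is to choose one that depends rationally on the transfer function. The forms in \cite{Cumani,MC} are built from individual poles, which are in general only locally identifiable. To our knowledge, neither the uniform bound nor the impossibility results were known.

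Sections~\ref{sec:problem} and~\ref{sec:defs} state the problem and collect preliminaries. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:examples} gives two small examples. The explicit formula is in Section~\ref{sec:formula}, and the obstructions are in Section~\ref{sec:no}.

\section{Problem statement}\label{sec:problem}

Let $G$ be a directed graph on $\{1,\ldots,n\}$, $n\geqslant2$, with sets of vertices $In$, $Out$, and $Leak$. We always assume that $In$ and $Out$ are nonempty. The independent parameters $a$ are a rate $a_{ij}$ for each edge $j\to i$ and a rate $a_{0j}$ for each $j\in Leak$. The off-diagonal entries of $A$ are the $a_{ij}$, with zeros at non-edges. Column $j$ sums to $-a_{0j}$ if $j\in Leak$ and to $0$ otherwise. The columns of $B$ and the rows of $C$ are the unit vectors indexed by $In$ and $Out$.

The input-output (IO) equations are the minimal monic differential equations relating $y$ and $u$. Their coefficients generate the field $k\subset\Q(a)$ of globally IO-identifiable functions \cite{MOS,OPT}. Let $\Theta$ be either the open positive orthant or a box $\Theta_\kappa=[1/\kappa,\kappa]^{|a|}$ with $\kappa>1$. The problem is to find a system
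\begin{equation}\label{eq:new}
w'=\tilde Aw+\tilde Bu,\qquad y=\tilde Cw
\end{equation}
such that
\begin{itemize}
\item all entries of $\tilde A,\tilde B,\tilde C$ lie in $k$;
\item the IO-equations of \eqref{eq:model} and \eqref{eq:new} coincide;
\item the system is \emph{positive} on $\Theta$: the off-diagonal entries of $\tilde A$ and all entries of $\tilde B,\tilde C$ are nonnegative;
\item the column sums of $\tilde A$ are nonpositive on $\Theta$.
\end{itemize}
The inequalities are required wherever all entries are defined. We call \eqref{eq:new} an \emph{identifiable compartmental reparametrization on $\Theta$}.

As in \cite{MOS}, the new coefficients may be algebraically dependent. Unlike there, the change of variables in our constructions expresses the old states through the new ones, as $x=Vw$. Experiments that start from rest correspond to experiments that start from rest. We do not require every nonnegative initial state $x$ to come from a nonnegative $w$.

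\section{Definitions and notation}\label{sec:defs}

\begin{enumerate}
\item Inequalities between matrices are entrywise, and $\one$ is a row of ones.
\item A real matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. An irreducible Metzler matrix $M$ has a simple real eigenvalue $\lambda$, its \emph{Perron root}, with positive left and right eigenvectors. Moreover, $\adj(s-M)>0$ for $s\geqslant\lambda$ \cite{BP}.
\item By the theorem of Dmitriev and Dynkin \cite{DD}, every other eigenvalue $\zeta$ of such an $n\times n$ matrix satisfies
\begin{equation}\label{eq:sector}
\operatorname{Re}\zeta<\lambda,\qquad |\operatorname{Im}\zeta|\leqslant\cot(\pi/n)\,(\lambda-\operatorname{Re}\zeta).
\end{equation}
\item We write
\[
\chi(s)=\det(s-A)=\chi(0)+s\chi_1(s),\qquad \mu=-\tr A,\qquad P=I+A/\mu .
\]
If $G$ is strongly connected and $a>0$, then $\chi(0)\geqslant0$ and $\chi_1(A)=\adj(-A)>0$. Also, $P\geqslant0$ has a positive diagonal, and $P^n>0$.
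\item The graph $G$ is \emph{inductively strongly connected} \cite{MS} if its vertices can be ordered, starting with $1$, so that every initial segment induces a strongly connected graph.
\end{enumerate}

\begin{lemma}\label{lem:basic}
Let $G$ be strongly connected.
\begin{enumerate}
\item[(a)] Let $M$ be Metzler with off-diagonal support exactly $G$. Suppose that its Perron root is negative if $Leak\ne\emptyset$ and zero otherwise. Then $SMS^{-1}=A(a)$ for some $a>0$ and some diagonal $S$ with positive diagonal.
\item[(b)] The system $(A,B,C)$ is controllable and observable over $\Q(a)$.
\item[(c)] The field $k$ is generated by the coefficients of $\chi$ and the entries of $CA^jB$, $0\leqslant j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $S=\diag(d)$. Here $d=-\one_{Leak}M^{-1}$, where $\one_{Leak}$ is the indicator row of $Leak$. If there are no leaks, take for $d$ a positive left null vector.

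By Lin's theorem \cite{Lin}, a generic matrix with free diagonal and strongly connected support is controllable and observable from each vertex. Scalar shifts and diagonal similarities preserve these properties, so (b) follows from (a).

By \cite[Theorems~2 and~3]{OPT}, $k$ is generated by the coefficients of $\chi(s)$ and $C\adj(s-A)B$. This is equivalent to (c).
\end{proof}

For these models, IO-identifiable functions are also identifiable from one generic experiment \cite[Theorem~2]{OPT}. The next lemma takes care of the column sums.

\begin{lemma}\label{lem:normalize}
Let $G$ be strongly connected, and let $(\tilde A,\tilde B,\tilde C)$ have entries in $k$ and be positive on $\Theta$. Suppose that a matrix $V$ of rank $n$ over $\Q(a)$ satisfies
\[
AV=V\tilde A,\qquad B=V\tilde B,\qquad CV=\tilde C,
\]
and that $d=\one C\chi_1(A)V$ is positive on a dense subset of $\Theta$. Then rescaling the states by $\diag(d)$ gives an identifiable compartmental reparametrization on $\Theta$. It has no leaks if $Leak=\emptyset$.
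\end{lemma}

\begin{proof}
We have $d=\one\tilde C\chi_1(\tilde A)$, so $d$ has entries in $k$. The Cayley--Hamilton theorem gives $d\tilde A=-\chi(0)\one\tilde C\leqslant0$, with equality if there are no leaks. This gives the condition on column sums after rescaling.

The substitution $x=Vw$ is an injective homomorphism between the differential rings $\Q(a)[x,u,u',\ldots]$ and $\Q(a)[w,u,u',\ldots]$ of the two systems. It preserves $u$ and $y$, so the relations between $u$ and $y$ are the same in both.
\end{proof}

\section{Main construction}\label{sec:main}

The construction has four \textbf{steps}.
\begin{enumerate}
\item Describe the model by identifiable data ranging over a compact set $Z$.
\item At each point of $Z$, find a strictly invariant cone with few generators.
\item Patch these cones together, using only $\dim Z+1$ groups of generators.
\item Approximate the generators by rational functions and restore the equations exactly.
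\end{enumerate}

\begin{theorem}\label{thm:main}
Let $G$ be strongly connected, and let $\delta$ be the transcendence degree of $k$ over $\Q$. For every $\kappa>1$, the model has an identifiable compartmental reparametrization on $\Theta_\kappa$ with at most
\[
n\,|In|+\tfrac12(\delta+1)n^3\leqslant n^5
\]
compartments. Furthermore,
\begin{itemize}
\item each input enters a single compartment;
\item if the model has no leaks, neither does the reparametrization;
\item if there is one output, all new coefficients are defined everywhere on $\Theta_\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{1) Identifiable data.}
Let $\Ob$ be the matrix with block rows $C,CA,\ldots,CA^{n-1}$. Let $F$ be the block companion matrix of $\chi$ and $J=(I\ 0\ \cdots\ 0)$, so that $F\Ob=\Ob A$ and $J\Ob=C$. Put
\[
\Gamma_j=\Ob P^jB=(I+F/\mu)^j\Gamma_0,\qquad
\Pi=\Ob(\Ob^T\Ob)^{-1}\Ob^T,\qquad
\ell=\one J\chi_1(F).
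\]
Note that $\ell\Ob=\one C\chi_1(A)>0$ for $a>0$. By Lemma~\ref{lem:basic}(c), the entries of $F$, $\Gamma_j$, and $\ell$ lie in $k$. So do those of $\Pi$: by controllability, $\Pi$ is the orthogonal projector onto the span of the columns of $\Gamma_0,\ldots,\Gamma_{n-1}$.

Let $Z$ be the closure of the set of values of $(F,\Gamma_0,\Pi)$ at the points of $\Theta_\kappa$ where $\Ob$ has rank $n$. Orthogonal projectors are bounded, so $Z$ is a compact semialgebraic set. Its dimension is at most $\delta$.

Take $z=(F,\Gamma_0,\Pi)\in Z$ and let $U$ be the image of $\Pi$. By passing to a convergent sequence of parameters, we find $a\in\Theta_\kappa$ such that
\begin{itemize}
\item $F=F(a)$, $\Gamma_0=\Gamma_0(a)$, and $U$ contains the image of $\Ob(a)$;
\item $U$ is $F$-invariant of dimension $n$, and $F|_U$ has the same characteristic polynomial as $A(a)$.
\end{itemize}
The matrix $\Ob(a)$ may have rank less than $n$.

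The Perron root $\lambda$ of $A(a)$ is thus a simple eigenvalue of $F|_U$. If $x_+>0$ is a Perron vector of $A(a)$, then $v_+=\Ob(a)x_+$ is an eigenvector with $Jv_+>0$ and $\ell v_+>0$. Normalize it by $\ell v_+=1$. Let $\omega$ be the left eigenfunctional on $U$ with $\omega v_+=1$, extended by zero on $U^\perp$. Since the eigenvalue is simple, $\lambda$, $v_+$, and $\omega$ are continuous functions of $z$. The row $\omega\Ob(a)$ is a left eigenvector of $A(a)$ for $\lambda$ and is positive on $x_+$. Hence it is positive.

\medskip
\textbf{2) A cone at one point.}
Consider a finite list of vectors $v\in U$ with $\omega v=1$, repetitions allowed. Let $K^\circ$ be the interior, in $U$, of the cone they generate. Call the list \emph{good at $z$} if
\begin{enumerate}
\item[(i)] $Jv>0$ and $\ell v>0$ for each listed $v$;
\item[(ii)] for each listed $v$, there is $t>0$ with $v+t(F-\lambda)v\in K^\circ$;
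\item[(iii)] $v_+$ and the columns of $\Gamma_n$ lie in $K^\circ$.
\end{enumerate}
We show that there is a good list of length at most $n^3/2$.

Let $E$ be the restriction of $F-\lambda$ to $U_0=U\cap\ker\omega$. We first find a polytope $\mathcal B\subset U_0$, with $0$ in its interior, such that
\begin{equation}\label{eq:ball}
(I+tE)\mathcal B\subset\operatorname{int}\mathcal B\quad\text{for all small }t>0.
\end{equation}
Suppose that $E$ is semisimple. Split $U_0$ into invariant lines and planes, with $E$ acting on each plane as multiplication by a complex number. Take a symmetric segment in each line and a regular $(n+1)$-gon centered at $0$ in each plane. The sides at a vertex of this polygon make the angle $\pi/2-\pi/(n+1)$ with the inward radius. By~\eqref{eq:sector}, the vector field $E$ makes an angle of at most $\pi/2-\pi/n$ with it. So the convex hull $\mathcal B$ of the segments and polygons satisfies~\eqref{eq:ball}. It has at most $n^2/2$ vertices.

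For fixed $t$, the inclusion in~\eqref{eq:ball} is an open condition on $E$, and it implies the inclusion for smaller $t$. Every real matrix is similar to matrices arbitrarily close to its semisimple part. Hence $\mathcal B$ exists in general, with the same bound.

Now scale the $n$ columns of $\Ob(a)P(a)^n$ to have $\omega=1$, and let $\Delta$ be their convex hull. It contains $v_+$ and positive multiples of the columns of $\Gamma_n$. Since $P^n>0$, both $J$ and $\ell$ are positive on $\Delta$. For small $t>0$, the matrix $I+t(A-\lambda)$ is nonnegative and commutes with $P$. Therefore, $I+t(F-\lambda)$ maps $\Delta$ into itself.

It follows that $I+t(F-\lambda)$ maps $\Delta+\eta\mathcal B$ into its relative interior for every $\eta>0$. This interior contains $\Delta$. List all sums of one of the $n$ generators of $\Delta$ and one vertex of $\eta\mathcal B$. For small $\eta$, this list is good.

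\medskip
\textbf{3) Patching.}
If the columns of a matrix $Y$ span $U$, put
\[
Y^+=Y^T(YY^T+I-\Pi)^{-1},\qquad\text{so that } YY^+=\Pi .
\]
A vector $v$ is interior to the cone of these columns if and only if $v=Y\xi$ with $\xi>0$. For any $v\in U$ and any $\xi$, the corrected vector
\begin{equation}\label{eq:correct}
\xi^\sharp=\xi+Y^+(v-Y\xi)
\end{equation}
satisfies $Y\xi^\sharp=v$. This formula is continuous in all its arguments, so being interior is an open condition even when $U$ varies. Thus a good list at $z$ extends to a continuous family of good lists near $z$: replace each $v$ by $\Pi v/(\omega v)$, with $\Pi$ and $\omega$ taken at the nearby point.

Triangulate $Z$ \cite[Theorem~9.2.1]{BCR} so finely that every closed star lies in one of these neighborhoods. In the barycentric subdivision, the open stars of the barycenters of the $i$-simplices are pairwise disjoint. Let $Z_i$ be their union. Then $Z_0,\ldots,Z_\delta$ cover $Z$, and each $Z_i$ carries a continuous family of good lists of length $\lfloor n^3/2\rfloor$.

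Choose continuous functions $\phi_i\colon Z\to[0,1]$, supported in $Z_i$, with $\max_i\phi_i=1$ everywhere. Replace each $v$ in the $i$th list by
\[
v_++\phi_i\,(v-v_+),
\]
and extend it by $v_+$ outside $Z_i$. Concatenate the $\delta+1$ lists.

The result is continuous on $Z$, and we check that it is good at each point. Condition~(i) holds by convexity. Condition~(iii) holds because some $\phi_i$ equals $1$. If $\phi_i>0$, condition~(ii) holds for the $i$th group because homotheties centered at $v_+$ commute with $I+t(F-\lambda)$. If $\phi_i=0$, it holds because $v_+$ is fixed by this map and lies in $K^\circ$.

\medskip
\textbf{4) Rational formulas.}
Let $Y(z)$ have this list as its columns. By (ii) and (iii), at each $z$ there are a matrix $M$ with positive off-diagonal entries and a matrix $W>0$ such that
\begin{equation}\label{eq:inter}
FY=YM,\qquad \Gamma_n=YW.
\end{equation}
Formula~\eqref{eq:correct} extends such a pair continuously to nearby points. For fixed $Y$, the admissible pairs form a convex set. A partition of unity therefore gives continuous $M$ and $W$ on all of $Z$.

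By the Weierstrass theorem, approximate $Y,M,W$ uniformly on $Z$ by matrices of polynomials in $z$ with rational coefficients. Multiply the approximation of $Y$ on the left by $\Pi$. Then correct the approximations of $M$ and $W$, column by column, using~\eqref{eq:correct}, so that~\eqref{eq:inter} holds exactly. The corrections tend to zero with the approximation error. For a small error, the new $Y,M,W$ are rational in $z$ with no poles on $Z$, and the columns of $Y$ span $U$. The entries of $JY$, $\ell Y$, and $W$, and the off-diagonal entries of $M$, remain positive.

Substituting $z=z(a)$ gives matrices over $k$. Put $\hat Y=(\Gamma_0\mid\cdots\mid\Gamma_{n-1}\mid Y)$. The relations~\eqref{eq:inter} and $F\Gamma_j=\mu(\Gamma_{j+1}-\Gamma_j)$ define a Metzler matrix $\tilde A$ over $k$ with $F\hat Y=\hat Y\tilde A$. Let $\tilde B$ be the inclusion of the first block, and let $\tilde C=J\hat Y$. Since $J\Gamma_j=CP^jB\geqslant0$ and $\ell\Gamma_j>0$, we have $\tilde C\geqslant0$ and $\ell\hat Y>0$.

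Over $\Q(a)$, the matrix $\Ob$ is injective and $\hat Y=\Ob V$ for a matrix $V$ of rank $n$. Lemma~\ref{lem:normalize} applies with $d=\ell\hat Y$. The number of columns of $\hat Y$ is as stated, and the bound $n^5$ follows from $\delta\leqslant|a|\leqslant n^2$. With one output, $\Pi=I$, so $z(a)$ is defined on all of $\Theta_\kappa$.
\end{proof}

\begin{remark}
For rational $\kappa$, such a reparametrization can be computed. Enumerate the systems over $k$ within the size bound, compare IO-equations, and test the inequalities by real quantifier elimination. The theorem shows that this terminates. We make no claim about efficiency.
\end{remark}

\section{Explaining the problem using examples}\label{sec:examples}

In both examples, $In=Out=Leak=\{1\}$.

\subsection{A cycle}
For the graph $1\to2\to3\to1$, the field $k$ is generated by $a_{01}$, $a_{21}$, $\sigma_1=a_{32}+a_{13}$, and $\sigma_2=a_{32}a_{13}$. The data do not distinguish $a_{32}$ from $a_{13}$. Keep $a_{01}$ and $a_{21}$, add the edge $3\to2$, and use the rates
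\[
\tilde a_{32}=\frac{\sigma_1}{2},\qquad
\tilde a_{13}=\frac{2\sigma_2}{\sigma_1},\qquad
\tilde a_{23}=\frac{\sigma_1^2-4\sigma_2}{2\sigma_1}=\frac{(a_{32}-a_{13})^2}{2\sigma_1}.
\]
The IO-equation is unchanged. The new rates are globally identifiable and nonnegative on the whole orthant.

\subsection{One more edge}
Now add $2\to1$ to the original cycle. Write $\alpha_i=A_{ii}$, $\gamma_1=a_{21}a_{12}$, and $\gamma_2=a_{21}a_{32}a_{13}$. These five functions are coordinates on the orthant. The transfer function is $\nu/\chi$, where
\begin{equation}\label{eq:three}
\nu=(s-\alpha_2)(s-\alpha_3),\qquad
\chi=(s-\alpha_1)\nu-\gamma_1(s-\alpha_3)-\gamma_2 .
\end{equation}
The map $a\mapsto(\nu,\chi)$ is a local diffeomorphism wherever $\alpha_2\ne\alpha_3$, and again the rates have a twofold algebraic ambiguity. Theorem~\ref{thm:main} removes it on every box. Theorem~\ref{thm:trees} will show that no formula like the one for the cycle exists, even with more compartments.

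\section{An explicit reparametrization formula}\label{sec:formula}

If the size may depend on $\kappa$, a chain with $n+1$ feedback edges for each input is enough. The formula adapts the construction behind Soittola's theorem \cite{Soittola,BR}, with all choices made in $k$.

Fix an integer $p\geqslant n$ and a rational number $\theta\in(0,1)$. Put $Q=P^p$, and define elements of $k$ by
\begin{gather*}
\det(s-Q)=s^n-q_1s^{n-1}-\cdots-q_n,\qquad r=\theta q_1,\\
c_{n-i}=q_1r^{i-1}+q_2r^{i-2}+\cdots+q_i-r^i\qquad(1\leqslant i\leqslant n).
\end{gather*}
For a column $b$ of $B$ and $0\leqslant m<np$, let $v_m=P^mb$ if $m<p$, and $v_m=P^{m-p}(Q-rI)b$ otherwise.

\begin{theorem}\label{thm:formula}
Let $G$ be strongly connected and $\kappa>1$. For each input $u$, with column $b$, form the system
\[
\begin{cases}
w_0'=\mu(-w_0+rw_{p-1}+c_0w_{np-1})+u,\\
w_m'=\mu(w_{m-1}-w_m+c_jw_{np-1}),& m=jp,\ 1\leqslant j<n,\\
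w_m'=\mu(w_{m-1}-w_m),& 0<m<np,\ p\nmid m.
\end{cases}
\]
Let $y$ be the sum of $\sum_m(Cv_m)w_m$ over the inputs. If $\theta$ is small enough and then $p$ is large enough, this system, rescaled as in Lemma~\ref{lem:normalize}, is an identifiable compartmental reparametrization on $\Theta_\kappa$.
\end{theorem}

\begin{proof}
Put $N_0=I$ and $N_j=Q^{j-1}(Q-rI)$ for $j\geqslant1$. Divide $\det(s-Q)$ by $s-r$ and apply the Cayley--Hamilton theorem. This gives $N_n=\sum_{j<n}c_jN_j$. Hence
\[
Pv_{p-1}=v_p+rv_0,\qquad Pv_{np-1}=\sum_{j<n}c_jv_{jp},
\]
and $Pv_m=v_{m+1}$ for the other $m$. Since $A=\mu(P-I)$, the matrix $V$ with columns $v_m$ satisfies the equations of Lemma~\ref{lem:normalize}. By Lemma~\ref{lem:basic}, it has rank $n$, and $CV$ has entries in $k$.

The matrices $P(a)$, $a\in\Theta_\kappa$, form a compact family of primitive matrices. As $p\to\infty$, the matrix $Q/q_1$ therefore converges uniformly to the Perron projector, whose entries are bounded below by a positive constant. Choose $\theta$ below that constant. Then $Q-rI>0$ for large $p$, so every $v_m$ is nonnegative and nonzero. Also, $q_i/q_1^i\to0$ uniformly for $i\geqslant2$, so
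\[
c_{n-i}/q_1^i\longrightarrow\theta^{i-1}(1-\theta)>0.
\]
All hypotheses of Lemma~\ref{lem:normalize} now hold.
\end{proof}

\section{Necessity of the hypotheses}\label{sec:no}

In this section, there are one input and one output, and the transfer function is $\nu/\chi$. Let $\beta$ be the tuple of nonconstant coefficients of $\nu$ and $\chi$. A \emph{realization over $k$} is any system~\eqref{eq:new} with entries in $k$ and this transfer function. Every reparametrization is such a realization. Recall that a positive system has a nonnegative impulse response $\tilde Ce^{\tilde At}\tilde B$.

\subsection{A general obstruction}

The following parity argument is the usual way to show that a semialgebraic set is not basic; see \cite{ABR}.

\begin{lemma}\label{lem:wall}
Suppose that $k=\Q(\beta)$, and let $\Omega\subset\R^{|\beta|}$ be the closure of $\beta(\Theta)$. Suppose that an irreducible real polynomial $R$ has zeros $\beta_0,\beta_1$, with nonzero gradient at both, such that
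\begin{itemize}
\item $\beta_1$ is an interior point of $\Omega$;
\item near $\beta_0$, the points with $R>0$ lie in $\Omega$, and the points with $R<0$ give impulse responses that take negative values.
\end{itemize}
Then no realization over $k$ is positive on $\Theta$.
\end{lemma}

\begin{proof}
Suppose that there is one. Since $\Omega$ has an interior point, the entries of $\beta$ are algebraically independent. Write each nonzero entry of the realization as $f=R^ef_0$, where $R$ divides neither the numerator nor the denominator of $f_0$.

The real zeros of $R$ near $\beta_0$ are Zariski dense in $\{R=0\}$, and so are those near $\beta_1$ \cite[Section~4.5]{BCR}. After moving the two points slightly along $\{R=0\}$, we may assume that every $f_0$ is defined and nonzero at both.

Let $f$ be an entry that is required to be nonnegative. It is nonnegative on both sides of $\{R=0\}$ near $\beta_1$, so $e$ is even. It is nonnegative on one side near $\beta_0$, so $f_0(\beta_0)>0$. Thus $f$ is positive on the other side too. The realization is then positive at points whose impulse response takes negative values, a contradiction.
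\end{proof}

\subsection{Inductively strongly connected models}

\begin{theorem}\label{thm:trees}
Let $G$ be inductively strongly connected, $In=Out=\{1\}$, and $Leak\ne\emptyset$. The following are equivalent:
\begin{enumerate}
\item there is an identifiable compartmental reparametrization on the positive orthant;
\item some realization over $k$ is positive on the positive orthant;
\item $G$ is a bidirected tree.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). The implication from (3) to (1) is the classical Stieltjes construction. For a bidirected tree, $A$ is diagonally similar to a symmetric matrix. For generic $a>0$, the numbers $(A^j)_{11}$ are therefore the moments of a positive measure with $n$ atoms. Its monic orthogonal polynomials $h_0,\ldots,h_n=\chi$ have coefficients in $k$. They satisfy
\[
sh_j=h_{j+1}+b_jh_j+b_j'h_{j-1},\qquad b_j'>0\ \text{ for } 0<j<n.
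\]
Take $V=(h_0(A)B\mid\cdots\mid h_{n-1}(A)B)$. Then $\tilde A$ is an irreducible tridiagonal Metzler matrix, $\tilde B^T=\tilde C=(1,0,\ldots,0)$, and $d=\tilde C\adj(-\tilde A)>0$. Lemma~\ref{lem:normalize} applies.

Now suppose that $G$ is not a bidirected tree. We apply Lemma~\ref{lem:wall} with $R$ equal, up to sign, to the resultant of $\nu$ and $\chi$, which is irreducible.

For a square matrix $M$, let $\beta(M)=(\nu,\chi)$, where $\chi$ is its characteristic polynomial and $\nu$ is that of $M$ with its first row and column deleted. Where $\chi$ has distinct real roots, we use these roots and the residues of $\nu/\chi$ as local coordinates. The residues sum to $1$. Near a point where exactly one residue vanishes, $R$ is this residue times a nonvanishing function.

Call an irreducible Metzler matrix $M$ \emph{regular} if its eigenvalues are real and distinct, and $\beta$ is a submersion at $M$ as a function of the diagonal and the nonzero off-diagonal entries. A $1\times1$ matrix is regular. We enlarge a regular $M$ by two moves. Let $\Phi(s)=(s-M)^{-1}$, which is positive to the right of the spectrum, and let $p,q$ be old vertices. We use the identity $\partial\Phi_{11}/\partial M_{ij}=\Phi_{1i}\Phi_{j1}$ for the enlarged matrices.

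\emph{Move 1.} Add a vertex $w$ with diagonal entry $\alpha$ to the right of the spectrum. Add edges $p\to w$ of weight $1$ and $w\to q$ of weight $\gamma$. At $\gamma=0$, the old roots and residues are unchanged, and the new root $\alpha$ has residue $\rho=0$. There the $\gamma$-derivative of the transfer function is $\Phi_{1q}\Phi_{p1}/(s-\alpha)$, so
\[
\partial\rho/\partial\gamma=\Phi_{1q}(\alpha)\Phi_{p1}(\alpha)>0.
\]
Hence $\beta$ is a submersion at this point, and nearby $\rho$ has the sign of $\gamma$. Every nearby value of $\beta$ with $\rho>0$ thus comes from a regular matrix. In particular, we can perform the move without changing the number of zero residues.

\emph{Move 2.} Add vertices $v,w$ with diagonal entries $\alpha_v<\alpha_w$, both to the right of the spectrum. Add edges $p\to v\to w$ of weight $1$, an edge $v\to p$ of weight $\gamma_1$, and an edge $w\to q$ of weight $\gamma_2$. At $\gamma=0$, the two derivatives of the transfer function are
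\[
\frac{\Phi_{1p}\Phi_{p1}}{s-\alpha_v}\qquad\text{and}\qquad
\frac{\Phi_{1q}\Phi_{p1}}{(s-\alpha_v)(s-\alpha_w)} .
\]
So, for some $t_1,t_2,t_3>0$, the new residues are
\[
\rho_v=t_1\gamma_1-t_2\gamma_2+O(|\gamma|^2),\qquad
\rho_w=t_3\gamma_2+O(|\gamma|^2).
\]
Again $\beta$ is a submersion. The curve $\rho_v=0$ enters the quadrant $\gamma_1,\gamma_2>0$, with $\rho_w>0$ near the origin. We get a regular matrix with exactly one more zero residue.

In the inductive ordering, each vertex $j>1$ has edges $p_j\to j\to q_j$ with $p_j,q_j<j$. Apply Move~1 to the vertices in order, keeping all residues nonzero, and stop at $\gamma=0$ in the last move. Let $\beta_0$ be the resulting point. Only the residue $\rho$ at the largest root vanishes there. Nearby points with $\rho>0$ come from Metzler matrices supported in $G$. Nearby points with $\rho<0$ have eventually negative impulse responses.

Since $G$ is not a bidirected tree, the edges can be chosen so that $p_j\ne q_j$ for some $j$. Let $w$ be the first such vertex. The chosen edges on the earlier vertices form a bidirected tree $T$ rooted at $1$. One of $p_w,q_w$ is not an ancestor of the other. Transposition preserves $\beta$, so after reversing all edges if necessary, we may assume that $v=p_w$ is not an ancestor of $q_w$. In particular, $v\ne1$.

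Use Move~1 to build $T$ without $v$ and its descendants. Add $v$ and $w$ by Move~2, with $p$ the parent of $v$ and $q=q_w$. Add the remaining vertices in order by Move~1. This gives a regular matrix supported in $G$ with exactly one zero residue. Let $\beta_1$ be its image. A whole neighborhood of $\beta_1$ comes from Metzler matrices supported in $G$.

Finally, subtract a large multiple of $I$ from all these matrices, and translate $\beta_0,\beta_1$ accordingly. The matrices are then limits of matrices to which Lemma~\ref{lem:basic}(a) applies, so their images lie in $\Omega$. By Lemma~\ref{lem:wall}, (2) fails.
\end{proof}

\begin{remark}
A globally identifiable model is its own reparametrization. So a model as in Theorem~\ref{thm:trees} can be globally identifiable only if $G$ is a bidirected tree; cf.\ \cite[Question~5.3]{survey}.
\end{remark}

\subsection{An absorption model}

\begin{theorem}\label{thm:oral}
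Let $G$ have the edges $4\to1$, $1\to2$, $2\to1$, $2\to3$, $3\to1$, and let $In=\{4\}$, $Out=\{1\}$, $Leak=\{1,4\}$. No realization over $k$ is positive on $[1/4,4]^7$.
\end{theorem}

\begin{proof}
Let $\hat\nu,\hat\chi$ be the polynomials in~\eqref{eq:three}. Then $\nu=a_{14}\hat\nu$ and $\chi=(s+a_{14}+a_{04})\hat\chi$. At
\[
(a_{01},a_{21},a_{12},a_{32},a_{13})=(4/3,\ 2/3,\ 3,\ 1,\ 3),
\]
we have $\hat\nu=(s+3)(s+4)$ and $\hat\chi=(s+1)(s+4)^2$. The map from these five rates to $(\hat\nu,\hat\chi)$ is a local diffeomorphism there.

With $a_{14}=a_{04}=1$, the map $a\mapsto\beta$ is also a local diffeomorphism, since $s+2$ is coprime to $\hat\chi$. In particular, $\nu$ and $\chi$ are coprime over $\Q(a)$, so the IO-equation is $\chi(d/dt)y=\nu(d/dt)u$ and $k=\Q(\beta)$. Let $R$ be, up to sign, the discriminant of $\chi$. It is irreducible, and its gradient is nonzero where $\chi$ has one double root and two simple roots. So the point just described serves as $\beta_1$.

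For $\beta_0$, move the five rates slightly so that $\hat\chi$ has simple roots. Let $\lambda\approx-1$ be its Perron root, and take $a_{14}=a_{04}=-\lambda/2$. Then $\lambda$ is a double root of $\chi$, the other roots are simple with smaller real parts, and $\nu(\lambda)\ne0$. On one side of $\{R=0\}$, the double root splits into real roots. Assigning one of them to the linear factor shows that these points lie in $\Omega$. On the other side, the dominant poles are a nonreal pair, so the impulse response changes sign. Lemma~\ref{lem:wall} applies.
\end{proof}

\subsection{Finite lists of formulas}

Lemma~\ref{lem:wall} excludes a single formula. One could still hope to use different formulas in different regions of the orthant. A second obstruction rules this out.

\begin{theorem}\label{thm:list}
Let $G$ consist of the path $1\to2\to\cdots\to7$ and the edges $j\to1$ for $2\leqslant j\leqslant7$, with $In=Out=Leak=\{1\}$. For any finite list of realizations over $k$, there is a nonempty open set of positive rates on which all of them are defined and none is positive.
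\end{theorem}

\begin{proof}
Let $M_0$ have diagonal $(0,-3,-2,-1,1,2,3)$. Give the edge $1\to2$ the weight $1/5$, the other path edges the weight $1$, and the edges $2\to1,\ldots,7\to1$ the weights $2,6,11,6,3,99$. In the notation of the proof of Theorem~\ref{thm:trees}, $\beta(M_0)=(\nu^0,\chi^0)$, where
\[
\nu^0=(s^2-1)(s^2-4)(s^2-9),\qquad
\chi^0=s\nu^0-\tfrac15(2s^5-29s^3+132s).
\]
The polynomial $\nu^0$ is even, $\chi^0$ is odd, and
\begin{equation}\label{eq:negative}
\nu^0/\chi^0=s^{-1}+\tfrac25s^{-3}-\tfrac1{25}s^{-5}+\cdots,
\qquad\text{so } (M_0^4)_{11}<0 .
\end{equation}
The map $\beta$ is a submersion at $M_0$. Indeed, the last six diagonal entries are the distinct roots of $\nu$. With these fixed, the first diagonal entry and the six return weights are affine coordinates for the monic polynomial $\chi$.

Consider the curve $\beta_\epsilon=(\nu^\epsilon,\chi^\epsilon)$, $\epsilon>0$, given by
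\[
\nu^\epsilon(s)=\epsilon^3\nu^0\Bigl(\frac{s+1}{\sqrt\epsilon}\Bigr)+\epsilon^4\nu_*(s),\qquad
\chi^\epsilon(s)=\epsilon^{7/2}\chi^0\Bigl(\frac{s+1}{\sqrt\epsilon}\Bigr)+\epsilon^4\chi_*(s),
\]
where $\deg\nu_*<6$ and $\deg\chi_*<7$. By parity, its coordinates are polynomials in $\epsilon$. Choose $\nu_*,\chi_*$ so that all listed realizations are defined at $\epsilon=1$, and hence for all small $\epsilon>0$.

By the submersion property, $\beta_\epsilon=\beta(\sqrt\epsilon M_\epsilon-I)$ for small $\epsilon$, with $M_\epsilon$ supported on $G$ and $M_\epsilon\to M_0$. By Lemma~\ref{lem:basic}(a), $\beta_\epsilon$ comes from positive rates. Along the curve, each listed realization has entries in $\R(\epsilon)$, so it is positive either for all sufficiently small $\epsilon>0$ or for none. Having a negative entry is an open condition. It therefore suffices to exclude the first case.

Suppose that $(\tilde A,\tilde B,\tilde C)$ is positive for small $\epsilon>0$. Consider the cone of vectors $\xi\geqslant0$ for which $\tilde Ce^{\tilde At}\xi$ is annihilated by $\chi^\epsilon(d/dt)$. It contains $\tilde B$ and is invariant under $e^{\tilde At}$ for $t\geqslant0$. It is cut out of the orthant by linear equations over $\R(\epsilon)$. By Cramer's rule, a fixed finite set of vectors over $\R(\epsilon)$ generates it for all small $\epsilon$.

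To such a $\xi$, associate the function $g(\tau)=\tilde Ce^{(\tilde A+I)\tau/\sqrt\epsilon}\xi$ and the vector
\[
\bigl(g^{(j)}(0)\bigr)_{j=0}^6=\bigl(\epsilon^{-j/2}\tilde C(\tilde A+I)^j\xi\bigr)_{j=0}^6 .
\]
These vectors form a cone $K_\epsilon\subset\R^7$. It is invariant under $e^{\tau F_\epsilon}$ for $\tau\geqslant0$, where $F_\epsilon$ is the companion matrix of $\det(s-M_\epsilon)$. Coordinate $0$ is nonnegative on it. The limit $F_0$ is the companion matrix of the odd polynomial $\chi^0$, so it interchanges the even and the odd coordinate subspaces.

For each generator of $K_\epsilon$, the nonzero even coordinates have integer order in $\epsilon$, and the nonzero odd ones have order in $\frac12+\mathbb Z$. So the nonzero generators, scaled to unit length, converge to vectors $v_1,\ldots,v_m$, each supported on coordinates of a single parity. Let $K_0$ be the cone they generate. It is closed, and it contains the even and odd parts of each of its elements.

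Coordinate $0$ of $e^{\tau F_0}v_i$ is a nonzero analytic function that is nonnegative for $\tau\geqslant0$. Integrating over $[0,1]$ gives a linear functional that is positive on every $v_i$. Hence a bounded family of vectors in $K_\epsilon$ has bounded coefficients in the scaled generators, and its limit points lie in $K_0$. It follows that $K_0$ is invariant under $e^{\tau F_0}$. Taking $\xi=\tilde B$ shows that it contains $v=((M_0^j)_{11})_{j=0}^6$.

The part of $e^{\tau F_0}v_i$ with parity opposite to that of $v_i$ is $\tau F_0v_i+O(\tau^3)$, and it lies in $K_0$. Dividing by $\tau$ and letting $\tau\to0$ gives $F_0v_i\in K_0$. Thus $F_0K_0\subset K_0$, and $F_0^4v\in K_0$. Coordinate $0$ of this vector is $(M_0^4)_{11}$, which contradicts~\eqref{eq:negative}.
\end{proof}

\section{Conclusion and future work}

For a strongly connected linear compartmental model with known positive bounds on its rates, global identifiability is compatible with nonnegative rates and mass balance. The cost is a polynomial number of compartments and weighted inputs and outputs. Without either hypothesis, the two requirements can be incompatible at every size.

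We have not optimized the bound in Theorem~\ref{thm:main}, and we do not know whether $n$ compartments always suffice. Its proof also gives no useful bound on the degrees of the new rates. Finally, the proof of Theorem~\ref{thm:list} exploits a missing square root. It would be interesting to know whether real radicals of identifiable functions always suffice on the whole orthant.

\end{document}
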